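# Randomized Node Merger in Stochastic Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hooker gave sufficient conditions under which merging nodes of a stochastic decision diagram (SDD) yields a bound for a stochastic dynamic program. We show by example that these conditions need a repair. We replace them with conditions that are necessary and sufficient, for finite control and outcome sets. The new conditions cover *randomized merger*, which divides the probability of reaching a node among several retained nodes, and they lead to guarantees on the quality of the bound. If each of $n$ transitions adds one of $m$ vectors of length $O(1/n)$, and the model has a bounded cumulative Lipschitz constant, then width $m^k$ gives a gap of $O(1/\sqrt k)$ in any dimension. For the stochastic maximum clique problem with $n$ vertices and all edge probabilities at least $e^{-w}$, where $w\ge 8/n$, we obtain gap $\varepsilon n$ with width $\exp O(R\log(2n/R))$, where $R=n\min\{1,w/\varepsilon^2\}$. This is polynomial for $w=O(1/n)$ and fixed $\varepsilon$. On some such instances, every merger of vertex sets allowed by Hooker's conditions needs width $2^{\Omega(n)}$ to reach gap $n/20$. For small $\varepsilon$, our exponent is optimal in the worst case, up to the logarithm, among diagrams that achieve the gap at every state and for all fees on the controls.

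**Keywords:** stochastic decision diagrams · stochastic dynamic programming · node merger · maximum clique problem

## 1 Introduction

A relaxed decision diagram bounds the optimal value of a dynamic programming (DP) model without enumerating its states. Hooker [13] extended this technique to stochastic DP. His main theorem gives conditions under which node merger during top-down compilation preserves the bound. They require a merged state to relax each state it replaces, so that every merger errs in the same direction. The theorem does not say which other mergers are valid, or how good the bound is.

We address both questions. Theorem 1 characterizes valid mergers by conditions that involve one stage at a time. It replaces the relation "one state relaxes another" by a numerical allowance that a merger need only respect on average. It includes a corrected form of Hooker's theorem. The correction is needed because the published statement admits a small counterexample, although both applications in [13] remain valid.

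The benefit of averaging is that errors can cancel. An SDD already has probabilities on its arcs, so an arc can be split between a more favorable state and a less favorable one. Nothing is sampled during compilation, and the resulting bound holds with certainty. For Lipschitz models whose transitions add short vectors from a finite set, this gives a guarantee in which the horizon and dimension enter only through the Lipschitz constants and the set of vectors (Theorem 2).

We then study the test problem of [13], stochastic maximum clique. When all edge probabilities are $1-O(1/n)$, randomized merger on weighted vertex sets attains gap $\varepsilon n$ with polynomial width for each fixed $\varepsilon$ (Theorem 3). Mergers of ordinary vertex sets that satisfy Hooker's conditions can require exponential width on such instances (Theorem 4). Finally, the logarithm of our width is nearly optimal for a diagram that is to serve all states and all fees on the controls (Theorem 5).

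## 2 Related Work

Relaxed decision diagrams originate in [3]. Merger with adjusted arc costs appears in [6]. Conditions for deterministic node merger are given in [11] and remain in use in current software [7]. Lagrangian methods change the arc costs of a diagram that has already been compiled [12], which is our reason for considering fees. We know of no earlier strengthening of the stochastic conditions in [13].

The method behind Theorem 1 comes from the comparison of probabilistic systems. Matching a control by a randomized control and a coupling is the idea of probabilistic simulation [18]. Numerical versions include bisimulation metrics [9] and stochastic simulation functions [15]. Lemma 1 is a form of the duality used for such metrics [2]. We claim no novelty for these tools. Our contribution is their use to characterize node merger, together with the resulting constructions and width bounds.

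Mean-preserving interpolation between states is classical in numerical control [16], and square-root error estimates by smooth functions of pairs of states go back at least to [8]. The merger in Theorem 2 adapts Maurey's sparsification argument [17] and reservoir sampling [19]. Sampling is known to withstand an adversary who sees the sample [1,5], much as a policy sees the current node, while deterministic counting requires more memory [20]. Sampling also underlies approximation schemes for dense and moderately dense deterministic problems [4,10]. The proof of Theorem 5 is a fooling-set argument on an instance inspired by the gap-Hamming problem [14].

## 3 Stochastic Decision Diagrams and Dynamic Programming

Consider a model with stages $1,\dots,n$ and initial state $S_1$. In state $S$ at stage $i$, we choose a control $x$ from a finite nonempty set $\mathcal X_i(S)$. An outcome $\omega$ in a finite set $\Omega_i$ then occurs with probability $p_{i\omega}(S,x)$. It costs $c_{i\omega}(S,x)$ and leads to state $\phi_{i\omega}(S,x)$. We allow a terminal cost $g$, which is zero in [13].

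Let $c_i(S,x)$ be the expected immediate cost and $P_i(\cdot\mid S,x)$ the distribution of the next state. For a function $\eta$ of the next state, put

$$(T_i\eta)(S)=\min_{x\in\mathcal X_i(S)}\Big\{c_i(S,x)+\sum_{S'}P_i(S'\mid S,x)\,\eta(S')\Big\}.$$

The optimal costs-to-go satisfy $h_{n+1}=g$ and $h_i=T_ih_{i+1}$.

The exact SDD $D$ has layers $E_1=\{S_1\}$ and $E_{i+1}=\{\phi_{i\omega}(S,x): S\in E_i,\ x\in\mathcal X_i(S),\ \omega\in\Omega_i\}$. Outcomes of probability zero are included here. Each arc carries a control, a probability and a cost. The optimal cost is $c(D)=h_1(S_1)$. The *width* of a diagram is the size of its largest layer.

Our running example is the stochastic maximum clique problem, in which edge $(i,j)$ is present with probability $p_{ij}$. The state at stage $i$ is the current clique $S\subseteq\{1,\dots,i-1\}$. Put

$$q_j(S)=\prod_{l\in S}p_{lj}.$$

Control 1 *attempts* vertex $i$. With probability $q_i(S)$ the outcome is 1, which has cost $-1$ and leads to $S\cup\{i\}$. Otherwise the outcome is 0, which has cost 0 and leaves $S$ unchanged. Control 0 always gives outcome 0. We also allow a *fee* $f_i\in[0,1]$ for attempting vertex $i$. The problem of [13] has $f=0$, and its maximum expected clique size is $-c(D)$.

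## 4 Relaxed SDDs

A diagram $\bar D$ *relaxes* $D$ if $c(\bar D)\le c(D)$. Its *gap* is then $c(D)-c(\bar D)$.

In [13], two nodes with states $S,S'$ are merged into one with state $S\oplus S'$. Theorem 1 of that paper states that the result is a relaxation if a relation "relaxes" on states has the following properties. The first is inequality (11) of [13].

- **(C0)** If $\bar S$ relaxes $S$, then $p_{i\omega}(\bar S,x)c_{i\omega}(\bar S,x)\le p_{i\omega}(S,x)c_{i\omega}(S,x)$ for all $x,\omega$.
- **(C1)** Both $S$ and $S'$ are relaxed by $S\oplus S'$.
- **(C2)** If $\bar S$ relaxes $S$, then for all $x,\omega$ the state $\phi_{i\omega}(\bar S,x)$ relaxes $\phi_{i\omega}(S,x)$.
- **(C3)** If $\bar S$ relaxes $S$, then for each $x$ and each real vector $(\eta_\omega)$, some control $\bar x$ satisfies

$$\sum_\omega p_{i\omega}(\bar S,\bar x)\big(c_{i\omega}(\bar S,\bar x)+\eta_\omega\big)\le\sum_\omega p_{i\omega}(S,x)\big(c_{i\omega}(S,x)+\eta_\omega\big).$$

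The proof of Lemma 2 in [13] applies (C2) to the two controls $x$ and $\bar x$, although (C2) concerns a single control. The following example shows that this matters.

**Example.** At stage 1, the control selects state $A$ or $B$ at no cost. Stage 2 is also free, and its controls and outcomes are 0 and 1. Under control $x$, the outcome is certainly $x$ in state $A$ and certainly $1-x$ in state $B$. From either state, the next state is $G$ if $\omega=x$ and $H$ otherwise. Stage 3 has one control and one outcome. It leads to the terminus at cost 0 from $G$ and cost 1 from $H$.

Let every state relax itself, let $B=A\oplus B$ relax $A$, and let $G=G\oplus H$ relax $H$. Conditions (C0)–(C2) hold. So does (C3), with $\bar x=1-x$ for the pair $A,B$ and $\bar x=x$ otherwise. The optimal cost is 0, but after $A$ and $B$ are merged it is 1.

We now define a more general form of compilation, which we call *randomized merger*. Start with $L_1=\{S_1\}$. Given $L_{i-1}$, let $L'_i$ be the set of its successors that have positive probability under some control. Choose a finite set $L_i$ of states to retain. For each $\bar S\in L'_i$, choose a distribution $K_i(\cdot\mid\bar S)$ on $L_i$ and a real *rebate* $\gamma_i(\bar S)$. An arc into $\bar S$ with probability $p$ and cost $c$ is replaced by arcs into the states $\hat S\in L_i$. These have the same control, probability $pK_i(\hat S\mid\bar S)$, and cost $c-\gamma_i(\bar S)$.

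The costs-to-go in the resulting diagram $\bar D$ satisfy $\bar h_{n+1}=g$ and

$$\bar h'_i(\bar S)=\sum_{\hat S\in L_i}K_i(\hat S\mid\bar S)\,\bar h_i(\hat S)-\gamma_i(\bar S),\qquad \bar h_i=T_i\bar h'_{i+1}.\tag{1}$$

Ordinary merger is the case in which each $K_i(\cdot\mid\bar S)$ is a point mass and all rebates vanish.

## 5 Conditions for Node Merger

We first say what it means for one state to imitate another for one stage. Let $S$ (the *leader*) and $\bar S$ (the *follower*) be states at stage $i$, with successors in finite sets $Z$ and $\bar Z$. Let $A:Z\times\bar Z\to\mathbb R\cup\{\infty\}$, and adopt the convention $0\cdot\infty=0$.

We say that $\bar S$ *follows $S$ within $\delta$ relative to $A$* if, for every $x\in\mathcal X_i(S)$, there are a distribution $\lambda$ on $\mathcal X_i(\bar S)$ and a coupling $(S',\bar S')$ of $P_i(\cdot\mid S,x)$ with $\sum_{\bar x}\lambda_{\bar x}P_i(\cdot\mid\bar S,\bar x)$ such that

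$$\sum_{\bar x}\lambda_{\bar x}c_i(\bar S,\bar x)+\mathbb E\,A(S',\bar S')\le c_i(S,x)+\delta.\tag{2}$$

This always holds when $\delta=\infty$.

**Lemma 1.** *For real $\delta$, state $\bar S$ follows $S$ within $\delta$ relative to $A$ if and only if*

$$(T_i\bar\eta)(\bar S)\le(T_i\eta)(S)+\delta$$

*for all real functions $\eta,\bar\eta$ that satisfy $\bar\eta(\bar z)\le\eta(z)+A(z,\bar z)$ on $Z\times\bar Z$.*

*Proof.* Fix $x$. Minimizing the left side of (2) is a linear program in $\lambda$ and the joint probabilities of the pairs on which $A$ is finite. Its dual is to maximize $t-\sum_zP_i(z\mid S,x)\eta(z)$ subject to

$$\bar\eta(\bar z)-\eta(z)\le A(z,\bar z),\qquad t\le c_i(\bar S,\bar x)+\sum_{\bar z}P_i(\bar z\mid\bar S,\bar x)\bar\eta(\bar z)$$

for all $z,\bar z,\bar x$. The dual is feasible, and the best $t$ is $(T_i\bar\eta)(\bar S)$. By duality, (2) can be satisfied exactly when

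$$(T_i\bar\eta)(\bar S)\le c_i(S,x)+\sum_zP_i(z\mid S,x)\eta(z)+\delta$$

for all feasible $\eta,\bar\eta$. Requiring this for every $x$ gives the claim. □

An *allowance* consists of functions $\Delta_i$ on $E_i\times L_i$ and $\Delta'_i$ on $E_i\times L'_i$, with values in $\mathbb R\cup\{\infty\}$. We impose the following conditions on all stages and pairs for which they are defined.

- **(M1)** $\sum_{\hat S}K_i(\hat S\mid\bar S)\,\Delta_i(S,\hat S)-\gamma_i(\bar S)\le\Delta'_i(S,\bar S)$.
- **(M2)** $\bar S$ follows $S$ within $\Delta_i(S,\bar S)$ relative to $\Delta'_{i+1}$.
- **(M3)** $g(\bar S)-g(S)\le\Delta_{n+1}(S,\bar S)$.

An allowance need not satisfy a triangle inequality or vanish on equal states.

To bound the gap, we exchange leader and follower. A *reverse allowance* consists of functions $\Gamma_i$ on $L_i\times E_i$ and $\Gamma'_i$ on $L'_i\times E_i$ such that

- **(R1)** $\sum_{\hat S}K_i(\hat S\mid\bar S)\,\Gamma_i(\hat S,S)+\gamma_i(\bar S)\le\Gamma'_i(\bar S,S)$.
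- **(R2)** $S$ follows $\bar S$ within $\Gamma_i(\bar S,S)$ relative to $\Gamma'_{i+1}$.
- **(R3)** $g(S)-g(\bar S)\le\Gamma_{n+1}(\bar S,S)$.

We write $\Delta_1$ and $\Gamma_1$ for the values at $(S_1,S_1)$.

**Theorem 1.** *Let $\bar D$ be compiled by randomized merger.*

*(a) $\bar D$ relaxes $D$ if and only if some allowance satisfies (M1)–(M3) and $\Delta_1\le0$. Moreover, every allowance that satisfies (M1)–(M3) gives*

$$\bar h_i(\bar S)\le h_i(S)+\Delta_i(S,\bar S),\tag{3}$$

$$\bar h'_i(\bar S)\le h_i(S)+\Delta'_i(S,\bar S).\tag{4}$$

*(b) Every reverse allowance gives $h_i(S)\le\bar h_i(\bar S)+\Gamma_i(\bar S,S)$. Hence, if (M1)–(M3) also hold and $\Delta_1$ is finite, deducting $\Delta_1$ from the arcs leaving the root yields a relaxed SDD with gap at most $\Delta_1+\Gamma_1$.*

*(c) For a given allowance, (M1) is necessary and sufficient for (3) to imply (4) under arbitrary real values of $h_i,\bar h_i$. Likewise, (M2) is necessary and sufficient for (4) at stage $i+1$ to imply (3) at stage $i$ under arbitrary real values of $h_{i+1},\bar h'_{i+1}$.*

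*Proof.* Suppose (M1)–(M3) hold. Then (3) holds for $i=n+1$ by (M3). If (3) holds at stage $i$, we average it over $K_i(\cdot\mid\bar S)$ and obtain (4) from (1) and (M1). If (4) holds at stage $i+1$, then (M2) and Lemma 1 give (3) at stage $i$. Thus (3) and (4) hold throughout, and $c(\bar D)\le c(D)+\Delta_1$.

Conversely, suppose $\bar D$ relaxes $D$, and define $\Delta,\Delta'$ by equality in (3) and (4). Then $\Delta_1\le 0$, and (M1) and (M3) hold with equality. For (M2), let $\lambda$ select an optimal control at $\bar S$, and take any coupling. The left side of (2) is $\bar h_i(\bar S)-\mathbb E\,h_{i+1}(S')$. So (2) reduces to $h_i(S)\le c_i(S,x)+\mathbb E\,h_{i+1}(S')$, which is true. This proves (a).

For (b), start from (R3). Averaging $h_i(S)\le\bar h_i(\hat S)+\Gamma_i(\hat S,S)$ and using (1) and (R1) gives $h_i(S)\le\bar h'_i(\bar S)+\Gamma'_i(\bar S,S)$. Condition (R2) and Lemma 1 then carry the inequality to the previous stage.

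Sufficiency in (c) has been shown, and the necessity of (M2) is part of Lemma 1. Suppose (M1) fails at $(S,\bar S)$. Assign $h_i(S)=0$ and $\bar h_i(\hat S)=\min\{\Delta_i(S,\hat S),N\}$, and make $h_i$ so large on the other states that (3) holds. For large $N$, inequality (4) fails at $(S,\bar S)$. □

The converse in (a) uses the costs-to-go themselves, so it shows that the conditions are complete but does not help to find an allowance. The allowances below are explicit. The first repairs Hooker's theorem.

**Corollary 1.** *Suppose (C1) holds, and $g(\bar S)\le g(S)$ whenever $\bar S$ relaxes $S$. Suppose also that (C3) holds with a control $\bar x$ for which $\phi_{i\omega}(\bar S,\bar x)$ relaxes $\phi_{i\omega}(S,x)$ for every $\omega$. Then ordinary merger yields a relaxed SDD.*

*Proof.* The hypotheses pass to the reflexive and transitive closure of the relation, so we work with the closure. Let $\Delta_i$ and $\Delta'_i$ be 0 when $\bar S$ relaxes $S$, and $\infty$ otherwise. Then (M1) follows from (C1), and (M3) is assumed. For (M2), take $\eta,\bar\eta$ as in Lemma 1 and any control $x$. Apply the strengthened (C3) with $\eta_\omega=\eta(\phi_{i\omega}(S,x))$. Since $\bar\eta(\phi_{i\omega}(\bar S,\bar x))\le\eta_\omega$ whenever $p_{i\omega}(\bar S,\bar x)>0$, the left side of (C3) is at least $(T_i\bar\eta)(\bar S)$. Minimizing over $x$ gives $(T_i\bar\eta)(\bar S)\le(T_i\eta)(S)$, and Lemma 1 applies. □

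In the clique problem the successor state does not depend on the control once the outcome is given. In the job sequencing problem of [13] one takes $\bar x=x$. In both cases the added hypothesis follows from (C2), so both applications stand.

The next allowance needs no order on the states. Call a model *Lipschitz* if its states are the points of $\mathbb R^d$, its control sets do not depend on the state, and there are constants $\ell_i,\theta_i\ge0$ with the following properties in the Euclidean norm. Each $c_i(\cdot,x)$ is $\ell_i$-Lipschitz, and $g$ is $\ell_{n+1}$-Lipschitz. The successors of any $S,\bar S$ under a common control can be coupled so that

$$\mathbb E\big(|S'-\bar S'|-|S-\bar S|\big)^+\le\theta_i|S-\bar S|.$$

The cumulative Lipschitz constants are $\kappa_{n+1}=\ell_{n+1}$ and $\kappa_i=\ell_i+(1+\theta_i)\kappa_{i+1}$. A merger is *unbiased* if $K_i(\cdot\mid\bar S)$ always has mean $\bar S$. Its variance is $v_i(\bar S)=\sum_{\hat S}K_i(\hat S\mid\bar S)|\hat S-\bar S|^2$.

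**Corollary 2.** *In a Lipschitz model, fix $\tau>0$. Any unbiased merger with rebates $\gamma_i=\kappa_iv_i/(2\tau)$ yields a relaxed SDD after $\kappa_1\tau$ is deducted at the root. The gap is at most $\kappa_1(2\tau+V/\tau)$, where $V=\sum_i\max v_i$.*

*Proof.* Let $\psi(t)=\sqrt{t^2+\tau^2}$ and $\Delta_i=\Delta'_i=\kappa_i\psi(t)$, where $t=|S-\bar S|$. Unbiasedness and Jensen's inequality give

$$\mathbb E\,\psi(|S-\hat S|)\le\sqrt{t^2+v_i(\bar S)+\tau^2}\le\psi(t)+\frac{v_i(\bar S)}{2\tau},$$

which proves (M1). For (M2), the follower copies the leader's control. As $\psi$ is increasing and 1-Lipschitz, with $\psi(t)\ge t$,

$$c_i(\bar S,x)-c_i(S,x)+\kappa_{i+1}\mathbb E\,\psi(|S'-\bar S'|)\le\ell_it+\kappa_{i+1}\big(\psi(t)+\theta_it\big)\le\kappa_i\psi(t).$$

Condition (M3) is immediate. The same inequalities verify (R1)–(R3) for

$$\Gamma_i=\kappa_i\psi(t)+\sum_{j>i}\frac{\kappa_j\max v_j}{\tau},\qquad\Gamma'_i=\kappa_i\psi(t)+\sum_{j\ge i}\frac{\kappa_j\max v_j}{\tau}.$$

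Since $\kappa_j\le\kappa_1$, the claim follows from Theorem 1(b). □

**Theorem 2.** *Suppose every transition of a Lipschitz model adds to the state a vector from a fixed set $\mathcal A$ of $m$ vectors, each of length at most $\alpha/n$, where $\alpha>0$. For every integer $k\ge1$, randomized merger yields a relaxed SDD of width at most $m^k$ and gap at most $4\kappa_1\alpha/\sqrt k$.*

*Proof.* Let $r=\lceil n/k\rceil$. After $br+l$ transitions, where $1\le l\le r$, retain the states

$$S_1+r(a_1+\dots+a_b)+la,\qquad a_1,\dots,a_b,a\in\mathcal A.$$

There are at most $m^k$ of them because $b+1\le k$. A successor has an additional term $a'\in\mathcal A$, and we fix one such representation of each successor. If $l=r$, the successor is itself retained. If $l<r$, we replace $la+a'$ by $(l+1)a$ with probability $l/(l+1)$, and by $(l+1)a'$ otherwise. This is unbiased and has variance $l|a-a'|^2\le4l\alpha^2/n^2$. Hence

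$$V\le\frac{4\alpha^2}{n^2}\sum_{t=0}^{n-1}(t\bmod r)\le\frac{4\alpha^2}{n^2}\cdot\frac{n(r-1)}2\le\frac{2\alpha^2}k.$$

Apply Corollary 2 with $\tau=\alpha/\sqrt k$. □

For example, suppose the added vector depends only on $i,x,\omega$, and $\sum_\omega|p_{i\omega}(S,x)-p_{i\omega}(\bar S,x)|\le L|S-\bar S|$. The outcomes can be coupled to differ with probability at most $L|S-\bar S|/2$, so we may take $\theta_i=L\alpha/n$. Then $\kappa_1\le e^{L\alpha}\sum_i\ell_i$, whatever the values of $n$ and $d$.

## 6 Evaluation on the Maximum Clique Problem

Our diagrams for the clique problem bound the cost-to-go at every state, for all fees at once. To state this precisely, consider any SDD with $n$ stages, controls in $\{0,1\}$, and arbitrary arc probabilities and costs. A fee vector $f$ is imposed by adding $f_i$ to the cost of each arc with control 1 at stage $i$. Superscript $f$ marks the resulting costs-to-go.

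We call the diagram *uniformly $\varepsilon$-tight* if, for every $i$ and $S\in E_i$, there are a distribution $\pi_S$ on its layer $i$ and a number $\delta_S$ such that

$$h_i^f(S)-\varepsilon n\le\sum_u\pi_S(u)\,\bar h_i^f(u)-\delta_S\le h_i^f(S)\quad\text{for all }f\in[0,1]^n.\tag{5}$$

### 6.1 The Width Achieved by Randomized Merger

We extend the model to nonnegative weight vectors $s$, identifying a set with its incidence vector. Put $q_j(s)=\prod_lp_{lj}^{s_l}$, with $0^0=1$, and let a success at stage $i$ lead to $s+e_i$. The merger will usually forget a new vertex and will occasionally give it a large weight. We measure the effect with

$$F(q,q')=\tau q\,(q/q')^{1/\tau},\qquad 0<\tau\le1,$$

where $F(0,q')=0$, and $F(q,0)=\infty$ for $q>0$.

**Lemma 2.** *On $[0,1]^2$, the function $F$ is nondecreasing in $q$, and $F(q,q')\ge(q-q')^+$. Let $p\in[0,1]$ and $r\ge1$, where either $r=1$ or $r\ln(1/p)\le\tau^2/2$. If $B$ is 1 with probability $1/r$ and 0 otherwise, then*

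$$\mathbb E\,F(qp,\,q'p^{rB})\le F(q,q'),\qquad\mathbb E\,F(qp^{rB},\,q'p)\le F(q,q').\tag{6}$$

*Proof.* Monotonicity is clear. For $q>q'>0$ we have $\tau(q/q')^{1/\tau}\ge\ln(q/q')\ge1-q'/q$, which gives the lower bound. Its other cases are immediate.

If $r=1$, both expectations equal $pF(q,q')$. Otherwise write $p=e^{-y}$. The first expectation is $F(q,q')\,e^{-y-y/\tau}\,\mathbb Ee^{zB}$ with $z=ry/\tau\le\tau/2$, and

$$\mathbb Ee^{zB}\le e^{(e^z-1)/r}\le e^{(z+z^2)/r}\le e^{y/\tau+y/2}.$$

The second is $F(q,q')\,e^{y/\tau}\,\mathbb Ee^{-zB}$ with $z=(1+1/\tau)ry\le\tau$, and

$$\mathbb Ee^{-zB}\le e^{-z(1-z/2)/r}\le e^{-(y/\tau)(1+\tau)(1-\tau/2)}\le e^{-y/\tau}.\qquad\square$$

**Theorem 3.** *Let $0<\varepsilon\le1$, and let $w_i\in(0,\infty]$ satisfy $p_{ij}\ge e^{-w_i}$ for all $j>i$. Put*

$$k=\Big\lceil2\sum_{i=1}^n\min\{1,\,18w_i/\varepsilon^2\}+\log_2(3/\varepsilon)\Big\rceil.$$

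*Randomized merger on weight vectors yields a uniformly $\varepsilon$-tight diagram of width at most $\sum_{l\le k}\binom nl$. After $\varepsilon n/3$ is deducted at the root, it is a relaxed SDD with gap at most $\varepsilon n$ for every fee vector.*

*Proof.* Let $\tau=\varepsilon/3$ and $r_i=\max\{1,\tau^2/(2w_i)\}$. Write $|s|$ for the number of nonzero entries of $s$. Layer $L_i$ consists of the vectors supported on $\{1,\dots,i-1\}$ with $s_l\in\{0,r_l\}$ and $|s|\le k$. This gives the stated width.

A successor $s\in L_i$ is kept. If $|s|<k$, the successor $s+e_i$ is sent to $s+r_ie_i$ with probability $1/r_i$ and to $s$ otherwise. If $|s|=k$, it is sent to $s$. There are no rebates. Define

$$\Delta_i(S,s)=\sum_{j=i}^nF\big(q_j(S),q_j(s)\big),\qquad O_i(s)=(n+1-i)\,2^{|s|-k}\prod_{j=i}^n(1+1/r_j),$$

$$\Gamma_i(s,S)=\begin{cases}O_i(s)+\sum_{j=i}^nF\big(q_j(s),q_j(S)\big),&|s|<k,\\ O_i(s),&|s|=k.\end{cases}$$

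Define $\Delta'$ and $\Gamma'$ by equality in (M1) and (R1). Conditions (M3) and (R3) hold because $g=0$.

Consider three possible moves at stage $i$, each followed by the merger: neither state gains vertex $i$, only the leader gains it, or both gain it. We claim that after each move, the expected value of $\Delta_{i+1}$ is at most $\Delta_i$ with its term $j=i$ omitted. This is clear for the first move. It follows from the monotonicity of $F$ for the second, and from (6) for the third. If $|s|=k$, the third move has the same effect as the second.

The same claim holds for $\Gamma$ when $|s|<k$. Here we use the second inequality of (6), and the fact that the expectation of $2^{|s|}$ grows by a factor of at most $1+1/r_i$. When $|s|=k$, the state $s$ never changes, and every move lowers $\Gamma$ by at least 1.

We now verify (M2) and (R2). If the leader does not attempt vertex $i$, neither does the follower. If the leader does, let $q$ and $q'$ be the success probabilities of leader and follower. The follower attempts with probability $q/q'$ if $q'>q$, and with probability 1 otherwise. It then succeeds with probability $\min\{q,q'\}$, and we couple the outcomes so that it succeeds only when the leader does. Only the three moves above occur. The follower's expected fee is no greater than the leader's, so its expected cost exceeds the leader's by at most $(q-q')^+\le F(q,q')$. This is the omitted term $j=i$.

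It remains to check (R2) when $|s|=k$. There the follower makes no attempt. Its excess cost is at most 1, which the decrease in $\Gamma$ covers.

At the root, $\Delta_1=n\tau$. With $\mu=\sum_i1/r_i$ we have $k\ge2\mu+\log_2(1/\tau)$, so

$$\Gamma_1\le n\tau+n2^{-k}e^{\mu}\le2n\tau.$$

Theorem 1(b) gives the assertion about the gap.

Finally, let $S\in E_i$. Let $\pi_S$ be the distribution of the node obtained by taking outcome 1 at the stages in $S$ and outcome 0 at the other stages before $i$, merging after each. Applying the claims above to these moves shows that $\Delta_i(S,s)$ and $\Gamma_i(s,S)$ have expectations at most $n\tau$ and $2n\tau$ under $\pi_S$. Averaging (3) and its reverse gives (5) with $\delta_S=n\tau$. □

Suppose all $p_{ij}\ge e^{-w}$ with $w\ge8/n$, and let $R=n\min\{1,w/\varepsilon^2\}$. If $R<n$, then $R\ge8/\varepsilon^2$, and so $k\le37R$. The width is always at most $2^n$, and it is at most $(en/k)^k$ when $k\le n$. It is therefore at most

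$$\exp O\big(R\log(2n/R)\big).\tag{7}$$

For fixed $\varepsilon$, this is $2^{o(n)}$ whenever $w\to0$, and polynomial when $w=C/n$ for a constant $C$. In the latter case the maximum expected clique size is at least $e^{-C}n$, so the bound for $f=0$ is within a factor $1+e^C\varepsilon$ of the optimum.

### 6.2 The Width Required by the Earlier Conditions

The next result covers the merger $S\cap S'$ of [13]. It also covers any other merger of vertex sets that meets the conditions of that paper, however the nodes to be merged are selected.

**Theorem 4.** *Let $n=2mt$ with $t$ even, and let $w=1/t$ and $f=0$. There is an instance with all $p_{ij}\ge e^{-w}$ and maximum expected clique size at most $0.91n$ that has the following property. Every diagram of width $W$ compiled by ordinary merger of vertex sets, with a relation and an operation satisfying (C0)–(C2), has*

$$-c(\bar D)\ge n-2\sqrt{n\ln(n^2W)}-2.$$

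*In particular, gap at most $n/20$ requires $W=2^{\Omega(n)}$.*

*Proof.* Divide the first $n/2$ vertices into $m$ classes of size $t$ by their residues modulo $m$. Edges within a class have probability $e^{-w}$. For $l\le n/2$, edge $(l,n/2+l)$ has probability $e^{-1/n}$. All other edges are certain.

Once $t/2$ vertices of a class are in the clique, at most $t/2$ remain, and each succeeds with probability at most $e^{-1/2}$. A class thus contributes at most $0.81t$ in expectation, and the optimum is at most $0.91n$.

Suppose $\bar S$ relaxes $S$ at a stage $i\le n/2+1$. By (C2) with outcome 0, it does so at all later stages. By (C0), $q_j(\bar S)\ge q_j(S)$ for all $j\ge i$. Taking $j=n/2+l$ for each $l$ shows that $\bar S\subseteq S$. So by (C1), mergers at these stages can only delete vertices.

Let $\Lambda=\ln(n^2W)$ and $\zeta=\sqrt{\Lambda/n}$. We may assume $\zeta\le1$, since the claim is otherwise trivial. Consider the randomized policy that skips each of the first $n/2$ vertices independently with probability $\zeta$, and attempts all other vertices. A state visited in the first half contains no skipped vertex. A fixed set of more than $\Lambda/\zeta$ first-half vertices has this property with probability at most $e^{-\Lambda}$. The first half has at most $nW$ nodes. Hence, with probability at least $1-1/n$, all states visited there have size at most $\Lambda/\zeta$.

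The failure probability at vertex $i\le n/2$ is at most $w$ times the number of members of its class in the current state. Divide the first half into $t$ runs of $m$ consecutive vertices. A run meets each class once, so its failure probabilities sum to at most $w$ times the size of the state at its start. The expected number of failures in the first half is therefore at most $wt\Lambda/\zeta+1=\Lambda/\zeta+1$.

In expectation, at most $\zeta n$ vertices are skipped and at most one attempt fails in the second half. The policy thus collects at least $n-\zeta n-\Lambda/\zeta-2$ vertices in expectation, and an optimal policy of $\bar D$ does at least as well. □

For $m=1$ we have $w=2/n$, and Theorem 3 reaches gap $n/20$ on the same instance with polynomial width.

### 6.3 The Width Required by Any Diagram

We now show that the exponent in (7) is optimal up to its logarithmic factor. The result concerns uniformly tight diagrams. Some restriction of this kind is needed, because a diagram of width 1 with arbitrary arc costs can record the optimal value for a single objective.

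**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For $n\ge4$, $8/n\le w<\infty$ and $0<\varepsilon\le1/304$, there is an instance with all $p_{ij}\ge e^{-w}$ for which every uniformly $\varepsilon$-tight diagram has width at least $e^{cR}$, where $R=n\min\{1,w/\varepsilon^2\}$.*

*Proof.* Call the last $N=\lceil n/2\rceil$ vertices *queries*, and make all edges between queries certain. We examine the layer at which the queries begin and omit its index. Let $q(S)$ be the vector of their success probabilities. Then

$$h^f(S)=-\sum_j\big(q_j(S)-f_j\big)^+,$$

where only the fees on queries matter.

*Step 1: states that need different nodes.* For a set $U$ of queries, let $f^U$ be 0 on $U$ and 1 elsewhere. For a node $u$ of the layer, put

$$\rho_u(S,U)=\bar h^{f^U}(u)+q(S)\cdot\mathbf 1_U-\bar h^{q(S)}(u).$$

Changing the fees from $f^U$ to $q(S)$ raises the cost of any policy by at most $q(S)\cdot\mathbf 1_U$. Thus $\rho_u(S,U)\ge0$. Since $h^{f^U}(S)=-q(S)\cdot\mathbf 1_U$ and $h^{q(S)}(S)=0$, inequality (5) shows that $\rho_u(S,U)$ has mean at most $\varepsilon n$ under $\pi_S$.

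Suppose a set $U_S$ is assigned to each state $S$. There is then a node $u=u(S)$ with $\rho_u(S,U_S)+\rho_u(S,\emptyset)\le2\varepsilon n$. If $u(S)=u(S')=u$, then

$$\begin{aligned}\big(q(S)-q(S')\big)\cdot\mathbf 1_{U_S}&=\rho_u(S,U_S)-\rho_u(S,\emptyset)-\rho_u(S',U_S)+\rho_u(S',\emptyset)\\&\le\rho_u(S,U_S)+\rho_u(S',\emptyset).\end{aligned}$$

Adding the same inequality with $S$ and $S'$ exchanged gives

$$\big(q(S)-q(S')\big)\cdot\big(\mathbf 1_{U_S}-\mathbf 1_{U_{S'}}\big)\le4\varepsilon n.\tag{8}$$

It suffices to find $e^{cR}$ states of which every pair violates (8).

*Step 2: the instance.* Put

$$d=\big\lfloor\min\{(304\varepsilon)^{-2},\,n/4\}\big\rfloor,\qquad b=\lceil1/(dw)\rceil,\qquad G=\lfloor n/(4db)\rfloor.$$

Either $b=1$ or $b\le2/(dw)$, and in both cases $4db\le n$. Hence

$$\frac n4\ge Gd\ge\frac n{8b}\ge\frac n8\min\Big\{\frac12,\frac w{(608\varepsilon)^2}\Big\}.\tag{9}$$

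Among the first $\lfloor n/2\rfloor$ vertices, form $G$ disjoint groups. Each group consists of $d$ pairs of disjoint blocks of $b$ vertices. A sign vector $\sigma\in\{\pm1\}^{Gd}$ selects one block from every pair, and the union of these blocks is a state $S_\sigma$.

Each query $j$ independently chooses a uniformly random group and a uniformly random $a_j\in\{\pm1\}^d$. Its edges to the $d$ blocks that $a_j$ selects in that group have probability $e^{-1/(db)}\ge e^{-w}$. All remaining edges are certain. Let $z_j$ be the inner product of $a_j$ with the part of $\sigma$ in that group. Then

$$q_j(S_\sigma)=\exp\big(-(d+z_j)/(2d)\big).$$

Take $U_{S_\sigma}=\{j:z_j\le0\}$. As a function of $z_j\in[-d,d]$, the probability $q_j$ decreases at rate at least $1/(2ed)$. So for two sign vectors $\sigma,\sigma'$, the left side of (8) is at least $\sum_jZ_j/(2ed)$, where

$$Z_j=(z_j-z'_j)\big(\mathbf 1[z_j>0]-\mathbf 1[z'_j>0]\big)\ge0.$$

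*Step 3: separation.* Suppose $\sigma$ and $\sigma'$ differ in at least $Gd/4$ positions. Condition on the group of query $j$, and suppose they differ in $\nu$ positions of that group. By symmetry of the coordinates, $\mathbb E[z'_j\mid z_j]=(1-2\nu/d)z_j$, and likewise with $z_j,z'_j$ exchanged. The conditional mean of $Z_j$ is therefore $(2\nu/d)\,\mathbb E|z_j|$.

From $\mathbb Ez_j^2=d$ and $\mathbb Ez_j^4\le3d^2$, Hölder's inequality gives $\mathbb E|z_j|\ge\sqrt{d/3}$. Averaging over groups, we obtain

$$\mathbb EZ_j\ge\mu:=\sqrt{d/12},\qquad\mathbb EZ_j^2\le\mathbb E(z_j-z'_j)^2\le4d.$$

Since $Z_j\ge0$, we have $\mathbb Ee^{-tZ_j}\le e^{-t\mu+2dt^2}$ for $t\ge0$. Markov's inequality with $t=\mu/(8d)$ gives

$$\Pr\Big(\sum_jZ_j\le N\mu/2\Big)\le e^{-N/384}\le e^{-n/768}.$$

Outside this event, the left side of (8) exceeds $n/(8e\sqrt{12d})>n/(76\sqrt d)\ge4\varepsilon n$.

By Hoeffding's inequality, a Hamming ball of radius $Gd/4$ contains at most a fraction $e^{-Gd/8}$ of all sign vectors. We can thus greedily choose $\lceil e^{Gd/400}\rceil$ vectors at mutual distance at least $Gd/4$. They form at most $e^{Gd/200}\le e^{n/800}$ pairs. By the union bound, some choice of the queries makes every pair violate (8). The width is then at least $e^{Gd/400}$, and (9) completes the proof. □

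## 7 Conclusion

We gave necessary and sufficient conditions for node merger to yield a relaxed SDD. They include a corrected form of Hooker's conditions, and they also certify mergers that are accurate only on average. For Lipschitz models with short transitions from a finite set, such mergers give an explicit trade-off between width and gap. For clique problems with edge probabilities $1-O(1/n)$, they need only polynomial width for a gap that is a fixed fraction of $n$. Mergers of vertex sets under the earlier conditions can need exponential width there.

These results have limits. Theorem 3 applies to every clique instance, but its width is small only when most vertices have all their later edges nearly certain. It gives no useful guarantee for the benchmark graphs of [13], and we report no computations. Theorem 4 does not address ordinary merger on an enlarged state space, and Theorem 5 does not address diagrams that are tight only at the root. Both cases remain open, as does the need for the logarithmic factor in (7).
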